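# SMOOTHNESS THRESHOLDS FOR TWO-SIDED CONVERGENCE OF SAMPLE AVERAGE FIRST-ORDER PARETO SETS UNDER ALMOST EVERY TILT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study the sample average approximation (SAA) of a problem with $q$ expected objectives and $p\ge2$ variables on a compact convex set. Kim and Ryu showed that first-order Pareto solutions of the SAA problem approach the true solution set. We ask when they recover all of it. Let $m=\min\{p,q\}$ and $n=\min\{p,q+1\}$, and subtract a common linear term, or tilt, from the objectives. Suppose that the feasible set is semialgebraic, the expected objectives are of class $C^{1+n/2}$, and the sample average gradients converge uniformly. We prove that the solution sets then converge in Hausdorff distance for almost every tilt. If the gradient error has order $N^{-1/2}$ and the tilt is drawn from a density, the distance has order $N^{-1/(2m)}$ in probability. For $m\ge2$, no estimator has a better worst-case order at any smoothness below $C^{1+m}$, where the order jumps to $N^{-1/2}$. At smoothness below $\max\{2,n/2-1\}$, Hausdorff convergence can fail for a set of tilts of positive measure. This determines the smoothness needed for convergence to within two derivatives, and exactly when $p=2$ or $q=1$.

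## 1 INTRODUCTION

In engineering design, finance and machine learning, a decision maker often wants to inspect the available compromises among several criteria before choosing one. An approximate solution set can be misleading in two ways. It can contain false solutions, and it can omit true ones. This paper gives conditions that rule out both errors when the criteria are estimated by sampling.

Let $X\subset\mathbb R^p$, $p\ge 2$, be nonempty, compact and convex. The multi-objective problem (MOP) is

$$\min_{x\in X}\ \big(f_1(x)-a^Tx,\dots,f_q(x)-a^Tx\big),\qquad f_i(x)=E[f_i(x,\xi)],\tag{1}$$

where $a\in\mathbb R^p$ is called the *tilt*. Given i.i.d. copies $\xi_1,\dots,\xi_N$ of $\xi$, the SAA problem is

$$\min_{x\in X}\ \big(\hat f_1(x)-a^Tx,\dots,\hat f_q(x)-a^Tx\big),\qquad \hat f_i(x)=\frac1N\sum_{l=1}^Nf_i(x,\xi_l).\tag{2}$$

We write $\mathcal N_X$ for the normal cone and $\partial$ for the Clarke subdifferential.

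**Definition 1** Put

$$\Gamma(x)=\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_q(x)\}+\mathcal N_X(x),\qquad \Gamma_N(x)=\operatorname{conv}\Big(\bigcup_i\partial\hat f_i(x)\Big)+\mathcal N_X(x).$$

The sets of *first-order Pareto solutions* of (1) and (2) are $S^*(a)=\{x\in X:a\in\Gamma(x)\}$ and $S_N(a)=\{x\in X:a\in\Gamma_N(x)\}$.

For smooth objectives, separation shows that these are the points at which no tangent direction gives every objective a negative derivative.

**Definition 2** For nonempty compact sets, $\mathbb D(A,B)=\sup_{x\in A}d(x,B)$ is the *deviation* and $\mathbb H(A,B)=\max\{\mathbb D(A,B),\mathbb D(B,A)\}$ is the *Hausdorff distance*.

**Definition 3** For real $s\ge1$, a function is of *class $C^s$* if it has $\lfloor s\rfloor$ continuous derivatives and, when $s$ is not an integer, the highest ones are locally Hölder with exponent $s-\lfloor s\rfloor$.

Kim and Ryu (2011, Theorem 4) proved that $\mathbb D(S_N,S^*)\to0$ with probability one (w.p.1) for $C^1$ sample functions with dominated gradients. Their theorem gives no rate and allows parts of $S^*$ to be missed. Fliege and Xu (2011) analyzed optimal and approximately optimal SAA solutions. Bonnel and Collonge (2014) obtained Hausdorff convergence of weakly Pareto sets under strict convexity. Li, Wang, and Chen (2026) proved consistency of approximate first-order solutions and a finite-sample bound on their stationarity residual. For one objective, Mei, Bai, and Montanari (2018) matched empirical and true critical points under a nondegeneracy assumption. Such assumptions are classically justified by Sard's theorem (Smale 1973, Spingarn and Rockafellar 1979). This approach covers almost every linear perturbation of sufficiently smooth or semialgebraic data (Drusvyatskiy, Ioffe, and Lewis 2016, Hamada et al. 2020).

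The present paper strengthens the conclusion of Kim and Ryu to Hausdorff convergence with a rate, for almost every tilt. It covers a range of smoothness in which Sard's theorem fails, so that degenerate solutions can persist under tilting. Throughout,

$$m=\min\{p,q\},\qquad n=\min\{p,q+1\},\qquad \varepsilon_N=\max_i\,\sup_{x\in X}\ \max_{v\in\partial\hat f_i(x)}\|v-\nabla f_i(x)\|.$$

Table 1 summarizes the results. The smoothness $s$ refers only to the expected objectives.

Table 1: Behavior of $\mathbb H(S_N(a),S^*(a))$ for semialgebraic $X$, $f_i\in C^s$ and $\varepsilon_N\to0$.

| Smoothness | Behavior | Theorems |
|---|---|---|
| $s\ge 1+m$ | $O(\varepsilon_N)$ for almost every $a$ | 6 |
| $1+n/2\le s<1+m$ | $O(\varepsilon_N^{1/m})$ up to a logarithm for almost every $a$; the exponent is optimal | 6, 7 |
| $s<\max\{2,n/2-1\}$ | may fail to tend to zero for a set of $a$ of positive measure | 8 |

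The first row is the classical transversality argument and is included for comparison. Our contribution is the other two rows, which also show that the threshold in the first row is exact. In addition, for any compact convex $X$ and almost every tilt, Lipschitz expected gradients suffice to recover almost every point of $S^*(a)$, in the sense of Theorem 2.

Section 2 proves the convergence results. Section 3 shows that the rate is optimal, and Section 4 constructs problems for which convergence fails. Section 5 states what remains open.

## 2 TWO-SIDED CONVERGENCE OF THE SAA METHOD

We begin with conditions under which $\varepsilon_N\to0$. They hold for $C^1$ sample functions whose gradients have an integrable bound near $X$, and they also allow kinks at random locations. The result is essentially known (Shapiro and Xu 2007).

**Proposition 1** Let $f_i(x,\xi)$ be integrable for each $x$ in an open set $O\supset X$. Suppose that, for each $i$,

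(i) $f_i(\cdot,\xi)$ is Lipschitz on $O$ with an integrable constant $L(\xi)$, and

(ii) for each $x\in X$, $f_i(\cdot,\xi)$ is strictly differentiable at $x$ w.p.1.

Then $\nabla f_i$ exists and is continuous on $X$. Moreover, w.p.1, $\varepsilon_N\to0$ and $\mathbb D(S_N(a),S^*(a))\to0$ for every $a$.

*Proof.* Fix $i$ and $x\in X$. Let $\kappa_r(\xi)\le2L(\xi)$ be the Lipschitz constant of $u\mapsto f_i(u,\xi)-\nabla f_i(x,\xi)^Tu$ on the open ball of radius $r$ about $x$. By (ii) and dominated convergence, $E\kappa_r\to0$ as $r\to0$. Hence $f_i$ is strictly differentiable at $x$, with $\nabla f_i(x)=E\nabla f_i(x,\xi)$.

For $u\in X$ in this ball, $\|\nabla f_i(u)-\nabla f_i(x)\|\le E\kappa_r$. Also, every element of $\partial\hat f_i(u)$ is within $N^{-1}\sum_l\kappa_r(\xi_l)$ of $N^{-1}\sum_l\nabla f_i(x,\xi_l)$. By the strong law, the largest gradient error on the ball has upper limit at most $2E\kappa_r$ w.p.1. Finite covers of $X$ now give $\varepsilon_N\to0$.

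If $x_N\in S_N(a)$, then $a$ is within $\varepsilon_N$ of $\sum_i\lambda_{N,i}\nabla f_i(x_N)+w_N$ for some convex weights and some $w_N\in\mathcal N_X(x_N)$. The $w_N$ are bounded and $\mathcal N_X$ has closed graph. Thus every cluster point of $(x_N)$ belongs to $S^*(a)$. □

The order $\varepsilon_N=O_P(N^{-1/2})$ follows from the functional central limit theorem if the sample gradients have square-integrable bounds and Lipschitz constants (Shapiro, Dentcheva, and Ruszczyński 2009). Tian and Royset (2026, Theorem 3.8) obtain it for classes of nonsmooth functions. We interpret $O_P$ in outer probability if necessary.

Some tilts must be excluded from any two-sided result. On $X=[-1,1]^p$, let every sample objective be $x_1^3/3+\xi x_1+\sum_{j\ge2}x_j^2/2$, with $\xi$ standard normal. The origin belongs to $S^*(0)$, but its distance from $S_N(0)$ is one whenever the sample mean is positive.

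We first recover all of $S^*(a)$ except a negligible part. Let $\mathcal H^\nu$ denote $\nu$-dimensional Hausdorff measure. We call a set-valued map an *$\varepsilon$-error* if it has closed graph and nonempty convex values in the closed ball of radius $\varepsilon$ about $0\in\mathbb R^p$. In particular, for $x\in X$ and $\lambda$ in a simplex,

$$(x,\lambda)\mapsto\sum_i\lambda_i\big(\partial\hat f_i(x)-\nabla f_i(x)\big)\tag{3}$$

is an $\varepsilon_N$-error.

**Theorem 2** Suppose that

(i) the assumptions of Proposition 1 hold, and

(ii) the gradients $\nabla f_i$ are Lipschitz on $X$.

Put $\nu=\min\{p,q-1\}$. Then, for almost every $a$,

(a) $\mathcal H^\nu(S^*(a))<\infty$, and

(b) w.p.1, $d(x,S_N(a))=O(\varepsilon_N)$ for $\mathcal H^\nu$-almost every $x\in S^*(a)$.

*Proof.* Let $\Pi$ be the projection onto $X$. The pairs $(\Pi z,z-\Pi z)$ parametrize the graph of $\mathcal N_X$ (Minty's parametrization). For each set $I$ of $\nu+1$ indices, with simplex $\Delta_I$, define the locally Lipschitz map

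$$G(z,\lambda)=\sum_{i\in I}\lambda_i\nabla f_i(\Pi z)+z-\Pi z,\qquad (z,\lambda)\in\mathbb R^p\times\Delta_I.$$

By Carathéodory's theorem, $S^*(a)$ is the union over $I$ of the images of $G^{-1}(a)$ under the Lipschitz map $(z,\lambda)\mapsto\Pi z$.

For measurable $Z$, the coarea formula, or the area formula if $\nu=0$, gives $\int\mathcal H^\nu(Z\cap G^{-1}(a))\,da=\int_ZJ_pG$, where $J_pG$ is the Jacobian (Federer 1969). Preimages of bounded sets are bounded, so (a) follows. Now let $Z$ consist of the points at which $\lambda$ is on the relative boundary of $\Delta_I$, or $DG$ does not exist, or $DG$ is not onto. By Rademacher's theorem the right side vanishes. It therefore suffices to treat $\zeta\in G^{-1}(a)\setminus Z$.

Choose a right inverse $R$ of $DG(\zeta)$. For large $N$ and $\|v\|\le2\varepsilon_N$, the point $\zeta+Rv$ is in the domain, and

$$G(\zeta+Rv)=a+v+r(v),\qquad\|r(v)\|\le\|v\|/2.$$

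Let $\mathcal E(z,\lambda)$ be (3) at $(\Pi z,\lambda)$. The map $v\mapsto-r(v)-\mathcal E(\zeta+Rv)$ sends the ball of radius $2\varepsilon_N$ into itself, so it has a fixed point by Kakutani's theorem. There $a\in(G+\mathcal E)(\zeta+Rv)$. This gives a point of $S_N(a)$ within $2\|R\|\varepsilon_N$ of the solution represented by $\zeta$. □

To recover the remaining points, we use a weaker property than surjectivity of the derivative: its rank may drop by one. The following form of Sard's theorem shows that larger drops can be excluded with about half as many derivatives.

**Proposition 3** (Moreira (2001); see also Bates (1993)) Let $G$ be a $C^k$ map, $k\ge1$ real, from an open subset of $\mathbb R^D$ to $\mathbb R^p$. Let $0\le\rho<\min\{D,p\}$ be an integer. The image of $\{\operatorname{rank}DG\le\rho\}$ has zero Hausdorff measure in dimension $\rho+(D-\rho)/k$. In particular, it is Lebesgue null if $k\ge(D-\rho)/(p-\rho)$.

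When $m=p$, a further half derivative can be saved by passing to hypersurfaces. This device goes back to Morse's proof of Sard's theorem. Barbet et al. (2016) likewise exploit affine dependence on simplex weights to lower smoothness requirements.

**Proposition 4** Let $Y$ be a compact smooth $p$-manifold without boundary, and let $g_1,\dots,g_m:Y\to\mathbb R^p$ be $C^k$, where $1\le m\le p$. Define $G(y,t)=\sum_it_i^2g_i(y)$ on $Y\times\mathbb S^{m-1}$. Then,

(a) if $k\ge m$, the image of $\{\operatorname{rank}DG\le p-1\}$ is null, and

(b) if $k\ge\min\{p,m+1\}/2$, the image of $\{\operatorname{rank}DG\le p-2\}$ is null.

*Proof.* Proposition 3 with $D=p+m-1$ gives (a), and gives (b) when $m<p$. Let $m=p$ and $k\ge p/2$. With $\lambda_i=t_i^2$, the range of $DG$ is

$$\operatorname{range}\Big(\sum_i\lambda_iDg_i(y)\Big)+\operatorname{span}\{g_i(y)-g_j(y):\lambda_i\lambda_j>0\}.\tag{4}$$

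Consider a point of rank at most $p-2$. If a weight vanishes, (4) shows that the point has the same rank for a subfamily of $p-1$ maps. The values at all such points form a null set $Z_0$.

Suppose that all weights are positive. Let $W(y)$ have columns $g_i(y)-g_p(y)$, $i<p$. By (4), its rank $\ell$ is at most $p-2$, so there is $\mu\ne0$ with $W(y)\mu=0$.

If the range of $D(W\mu)(y)$ lies in that of $W(y)$, move $\lambda$ in the direction $(\mu,-\sum_i\mu_i)$ until a weight vanishes. This preserves the value of $G$ and does not enlarge (4). The value therefore belongs to $Z_0$.

Otherwise, make constant changes of bases so that $W(y)$ has an $\ell\times\ell$ identity block in its upper left corner and zeros elsewhere. Some entry of the lower right block has nonzero differential at $y$. The minor obtained by bordering the identity block with this entry has the same differential. Thus, near $y$, the set $\{\operatorname{rank}W=\ell\}$ lies in a $C^k$ hypersurface.

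Taking a countable subcover for each $\ell$, we place all remaining $y$ on countably many such hypersurfaces $Y'$. Restricting $G$ to $Y'\times\mathbb S^{p-1}$ cannot increase its rank. Proposition 3 with $D=2p-2$ and $\rho=p-2$ completes the proof. □

When the rank drops by at most one, only one scalar equation is degenerate. Its solutions on a small cube persist unless the required value is near the minimum or the maximum on that cube. The next result makes this quantitative. It combines the Poincaré–Miranda sign argument with the idea behind the classical proof that a real function has only countably many local extreme values.

**Proposition 5** Let $M$ be a compact Riemannian manifold of dimension $p+m-1$ without boundary, $G:M\to\mathbb R^p$ a $C^1$ map, and $A\subset\mathbb R^p$ a compact set. Suppose that $\operatorname{rank}DG\ge p-1$ on $G^{-1}(A)$. Then there are $C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.

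(a) For each $\delta\in(0,1]$ there is a closed set $B(\varepsilon,\delta)$, of measure at most $C\varepsilon\delta^{-m}$, with this property. If $a\in A\setminus B(\varepsilon,\delta)$, $\|G(z)-a\|\le\varepsilon$, and $\mathcal E$ is an $\varepsilon$-error on $M$, then some $z'$ satisfies

$$a\in G(z')+\mathcal E(z'),\qquad \operatorname{dist}(z,z')\le C(\varepsilon+\delta).$$

(b) If $\operatorname{rank}DG=p$ on $G^{-1}(A)$, the same conclusion holds for every $a\in A$ with $\delta=0$.

*Proof.* Near each point of $G^{-1}(A)$, some $p-1$ components of $G$ can be used as coordinates. After permuting components, we obtain a $C^1$ chart $\psi$ with

$$G(\psi(u,w))=(u,g(u,w)),\qquad(u,w)\in U\times[0,1]^m,$$

where $U\subset\mathbb R^{p-1}$ is a closed ball. Let $U'$ be the concentric open ball of half the radius. Finitely many sets $\psi(U'\times(0,1)^m)$ cover $G^{-1}(A)$. By compactness they cover $\{z:d(G(z),A)\le\varepsilon_0\}$ for small $\varepsilon_0$. We also take $2\varepsilon_0$ smaller than the radius of every $U'$. Let $L$ be a common Lipschitz constant of the maps $\psi$ and $g$, and put $K=L+1$.

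Divide $[0,1]^m$ into $\lceil1/\delta\rceil^m$ equal closed cubes $Q$, and set

$$g_Q^-(u)=\min_{w\in Q}g(u,w),\qquad g_Q^+(u)=\max_{w\in Q}g(u,w).$$

Let $B(\varepsilon,\delta)$ be the union, over all charts, cubes and both signs, of the sets

$$\{(a',a'')\in U\times\mathbb R:\ |a''-g_Q^\pm(a')|\le K\varepsilon\},$$

each read in the coordinate order of its chart. Fubini's theorem gives the bound on its measure.

Let $a=(a',a'')$ and $z$ be as in (a), and write $z=\psi(u,w)$ with $u\in U'$ and $w\in Q$. Then $\|u-a'\|\le\varepsilon$ and $|g(a',w)-a''|\le K\varepsilon$. Since $a\notin B(\varepsilon,\delta)$,

$$g_Q^-(a')+K\varepsilon<a''<g_Q^+(a')-K\varepsilon.$$

Let $\gamma:[0,1]\to Q$ be the segment from a minimizer to a maximizer of $g(a',\cdot)$. Whenever $\|v-a'\|\le\varepsilon$ and $|e''|\le\varepsilon$,

$$g(v,\gamma(0))+e''<a''<g(v,\gamma(1))+e''.\tag{5}$$

Write $\bar t$ for the projection of $t\in\mathbb R$ onto $[0,1]$, and consider

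$$(v,t)\mapsto\Big\{\big(a'-e',\ \bar t+a''-g(v,\gamma(\bar t))-e''\big):(e',e'')\in\mathcal E\big(\psi(v,\gamma(\bar t))\big)\Big\}.$$

This map has closed graph and nonempty convex values. For large $T$ it sends $\{\|v-a'\|\le\varepsilon\}\times[-T,T]$ into itself. At a Kakutani fixed point,

$$v+e'=a',\qquad t-\bar t=a''-g(v,\gamma(\bar t))-e''.$$

By (5), neither $t<0$ nor $t>1$ is possible. Hence $t=\bar t$, and $z'=\psi(v,\gamma(t))$ satisfies $a\in G(z')+\mathcal E(z')$. Its distance from $z$ is at most $L(2\varepsilon+\sqrt m\,\delta)$. This proves (a).

For (b), use a finite cover by charts with $G(\psi(u,w))=u\in\mathbb R^p$. Keep $w$ fixed and apply Kakutani's theorem to $v\mapsto a-\mathcal E(\psi(v,w))$ on the ball of radius $\varepsilon$ about $a$. □

We can now prove the main theorem. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. Polytopes, ellipsoids and spectrahedra are examples.

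**Theorem 6** Suppose that

(i) the assumptions of Proposition 1 hold,

(ii) the compact convex set $X$ is semialgebraic, and

(iii) $f_1,\dots,f_q$ are of class $C^s$ near $X$, with $s\ge1+n/2$.

Then,

(a) for almost every $a$, w.p.1,
$$\mathbb H(S_N(a),S^*(a))=O\Big(\big[\varepsilon_N\log^2(1/\varepsilon_N)\big]^{1/m}\Big)\longrightarrow0,$$

(b) if $\varepsilon_N=O_P(N^{-1/2})$ and $a$ is random with a density, then $\mathbb H(S_N(a),S^*(a))=O_P(N^{-1/(2m)})$, and

(c) if $s\ge1+m$, then $\mathbb H(S_N(a),S^*(a))=O(\varepsilon_N)$ w.p.1 for almost every $a$.

The exceptional sets of tilts depend only on $X$ and the expected objectives. If $\varepsilon_N=0$, the two solution sets coincide and the bound in (a) is read as zero.

*Proof.* **Step 1 (parametrization).** It suffices to treat $\|a\|\le R$ for an arbitrary integer $R$. Put $R'=R+1+\max_{i,\,x\in X}\|\nabla f_i(x)\|$ and

$$\Lambda=\{(x,w):x\in X,\ w\in\mathcal N_X(x),\ \|w\|\le R'\}.$$

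This set is compact, and it is semialgebraic by the Tarski–Seidenberg theorem. The map $(x,w)\mapsto x+w$ is injective on it, so $\dim\Lambda\le p$.

The uniformization theorem states that a closed subanalytic set is the image, under a proper analytic map, of an analytic manifold of the same dimension (Bierstone and Milman 1988, Theorem 0.1). Thus there is a smooth surjection $y\mapsto(x(y),w(y))$ onto $\Lambda$ from a compact manifold $Y$ without boundary. Multiplying components by tori if necessary, we may assume that all have dimension $p$.

For each set $I$ of $m$ indices, define the $C^{s-1}$ map

$$G_I(y,t)=\sum_{i\in I}t_i^2\big(\nabla f_i(x(y))+w(y)\big),\qquad(y,t)\in M=Y\times\mathbb S^{m-1}.$$

Since $\min\{p,m+1\}=n$, Proposition 4(b) applies. The values that the $G_I$ take at points of rank at most $p-2$ therefore form a compact null set $Z$. Fix a compact set $A\subset\{\|a\|\le R\}\setminus Z$. Apply Proposition 5 to every $G_I$, with a common $\varepsilon_0\le1$, and let $B(\varepsilon,\delta)$ be the union of the resulting sets.

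**Step 2 (a deterministic bound).** We claim that, after enlarging $C$,

$$a\in A\setminus B(\varepsilon,\delta),\quad\varepsilon_N\le\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad\mathbb H(S_N(a),S^*(a))\le C(\varepsilon+\delta).\tag{6}$$

Let $x$ belong to exactly one of the two solution sets. Each of the closed convex sets $\Gamma(x)$ and $\Gamma_N(x)$ lies within distance $\varepsilon$ of the other. It follows that some boundary point $b$ of $\Gamma(x)$ satisfies $\|b-a\|\le\varepsilon$. Indeed, if $a\in\Gamma_N(x)\setminus\Gamma(x)$, take the projection of $a$ onto $\Gamma(x)$. If $a\in\Gamma(x)\setminus\Gamma_N(x)$, choose a unit vector $e$ with $\sup_{v\in\Gamma_N(x)}e^Tv<e^Ta$. Then $a+\varepsilon e\notin\Gamma(x)$, so the segment from $a$ to this point meets the boundary.

Write $b=c+w$, with $c\in\operatorname{conv}\{\nabla f_i(x)\}$ and $w\in\mathcal N_X(x)$. Then $\|w\|\le R'$. The point $c$ is not interior to this polytope in $\mathbb R^p$, since $b$ would otherwise be interior to $\Gamma(x)$. Carathéodory's theorem in a supporting hyperplane expresses $c$ using at most $p$ gradients, and hence at most $m$. Therefore $b=G_I(y,t)$ for some $I$ and some $(y,t)$ with $x(y)=x$.

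Apply Proposition 5(a) at $(y,t)$ twice, with the zero error and with the error (3) for the weights $t_i^2$. Since $x(\cdot)$ is Lipschitz, we obtain points of both $S^*(a)$ and $S_N(a)$ within $C(\varepsilon+\delta)$ of $x$. This proves (6).

**Step 3 (rates).** Put $\delta_j=2^{-j}$ and $\tau_j=2^{-jm}j^{-2}$. For large $j$, the set $B(\tau_j,\delta_j)$ has measure $O(j^{-2})$. By the Borel–Cantelli lemma, almost every $a\in A$ belongs to only finitely many of these sets.

For such $a$ and small $\varepsilon_N>0$, choose $j$ with $\tau_{j+1}<\varepsilon_N\le\tau_j$. Then (6) bounds the Hausdorff distance by $2C2^{-j}$. Moreover,

$$2^{-jm}\le2^m(j+1)^2\varepsilon_N,\qquad j\le\log_2(1/\varepsilon_N).$$

Countably many sets $A$ exhaust $\{\|a\|\le R\}\setminus Z$, so (a) follows from Proposition 1.

For (b), fix $\eta>0$. Choose $R$ and $A$ with $P(a\notin A)<\eta$. Choose $K_1$ with $P(\varepsilon_N>K_1N^{-1/2})<\eta$ for large $N$. With $\varepsilon=K_1N^{-1/2}$ and $\delta=K_2N^{-1/(2m)}$, the set $B(\varepsilon,\delta)$ has measure at most $CK_1K_2^{-m}$. By absolute continuity, it contains $a$ with probability less than $\eta$ when $K_2$ is large, uniformly in $N$. Now apply (6).

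For (c), repeat Steps 1 and 2 with Propositions 4(a) and 5(b). □

## 3 OPTIMALITY OF THE RATE

### 3.1 A Family of Problems

All examples below have the same form. Write $x=(u,y,z)\in\mathbb R^\ell\times\mathbb R^r\times\mathbb R^{p-\ell-r}$, where $r\le q-1$, and let $X=[-4,4]^p$. Given $\phi(u,y,\xi)$ with a $C^1$ mean $\phi(u,y)$, put

$$f_i(x,\xi)=\phi(u,y,\xi)+b_i^Ty+\tfrac12\|z\|^2.\tag{7}$$

Since $q\ge r+1$, we can choose $b_1,\dots,b_q\in\mathbb R^r$ whose convex hull contains the ball of radius $\sqrt r+\max_X\|\nabla_y\phi\|$ about the origin. For $a=(a_u,a_y,a_z)\in[-1,1]^p$ and $x$ in the interior of $X$, Definition 1 then gives

$$x\in S^*(a)\iff\nabla_u\phi(u,y)=a_u\ \text{ and }\ z=a_z.\tag{8}$$

We also use a standard interpolation estimate. If $0<\sigma\le1$ and $\|D^kh\|_\infty\le C_k\alpha\sigma^{-k}$ for the integers $0\le k\le\lceil s\rceil$, then $\|h\|_{C^s}\le C\alpha\sigma^{-s}$. For a sum of bumps with disjoint supports, the bound does not depend on their number.

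### 3.2 The Lower Bound

The construction adds small peaks to a Cantor-type function in the manner of Whitney (1935).

**Theorem 7** Let $m\ge2$ and $1\le s<1+m$. There is a problem on a cube, with $f_i\in C^s$ and $f_i(x,\xi)=f_i(x)+\xi x_1$ for standard normal $\xi$, and there are $c,C>0$, such that

(a) for every $a\in[1/4,3/4]^p$, w.p.1, $\mathbb D(S_N(a),S^*(a))\ge c\,\varepsilon_N^{1/m}$ for all large $N$, and

(b) if $a$ is uniform on $[1/4,3/4]^p$, every estimator $\tilde S_N$ based on the $f_i$ and on $N$ sampled tilted objective vectors satisfies
$$P\big(\mathbb H(\tilde S_N,S^*(a))\le\theta N^{-1/(2m)}\big)\le C\theta^m\qquad\text{for all }\theta>0,\ N\ge1.$$

*Proof.* Take $\ell=1$ and $r=m-1$ in (7), so that $u=x_1$. Distances in the construction use the maximum norm.

Start with the cube $[-1,1]^m$. To form generation $j$, divide each cube of generation $j-1$ into $2^m$ equal subcubes. Shrink each about its center by the factor $1-(j+1)^{-2}$. The half-side $\rho_j$ is then of exact order $2^{-j}$, and the width $\sigma_j$ of the removed margin is of exact order $j^{-2}2^{-j}$. Number the children of each cube by $k(Q)=0,\dots,2^m-1$.

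For a cube $Q$ of generation $j\ge1$ with center $c_Q$, choose a smooth cutoff $\chi_Q$ equal to one near $Q$ and supported within $\sigma_j/2$ of $Q$, with $k$th derivatives $O(\sigma_j^{-k})$. Fix a smooth $\psi$, supported in $[-1/4,1/4]^m$, whose derivative $\partial_u\psi$ has range $[-1,1]$. Fix $\kappa\in(s-1,m)$, put $H_j=2^{-j\kappa}$, and define

$$T_Q=k(Q)2^{-jm}(u-c_{Q,1})\chi_Q,\qquad P_Q=H_j\sigma_{j+1}\,\psi\Big(\frac{(u,y)-c_Q}{\sigma_{j+1}}\Big).$$

The sums of these terms over generation $j$ have $C^s$ norms $O(j^{2s}2^{-j(m+1-s)})$ and $O(j^{2s}2^{-j(\kappa+1-s)})$, respectively. Thus $\phi=\sum_Q(T_Q+P_Q)$ is $C^s$. We use $\phi+\xi u$ in (7).

Let $Q$ have generation $j$. On $Q$, the $T$-terms of $Q$ and its ancestors contribute a constant $w_Q$ to $\partial_u\phi$. These constants run through all multiples of $2^{-jm}$ in $[0,1)$.

The peaks have pairwise disjoint supports, and the support of $P_Q$ misses the supports of all later terms. On that support, $\partial_u\phi$ therefore has range $[w_Q-H_j,w_Q+H_j]$. Elsewhere on $Q$,

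$$|\partial_u\phi-w_Q|\le H_{j+1}+C\sum_{i>j}i^22^{-im}\le H_j$$

for large $j$, because $0<\kappa<m$.

Let $a\in[1/4,3/4]^p$ and $a'=a\pm te_1$, with $t>0$ small. Choose $j$ with $2^{-jm}\le t<2^{-(j-1)m}$. Then $t\le H_j\le1/8$. For the minus sign, choose $Q$ of generation $j$ with

$$a_1-2^{-jm}\le w_Q+H_j<a_1.$$

For the plus sign, require $a_1<w_Q-H_j\le a_1+2^{-jm}$ instead. In either case $\partial_u\phi$ omits the value $a_1$ on $Q$, but takes the value $a_1'$ on the support of $P_Q$. That support is at distance at least $\rho_j/2$ from the complement of $Q$. By (8), there are $c,t_0>0$, independent of $a$, with

$$\mathbb D\big(S^*(a\pm te_1),S^*(a)\big)\ge c\,t^{1/m},\qquad0<t\le t_0.\tag{9}$$

If $\bar\xi_N$ is the sample mean, then $S_N(a)=S^*(a-\bar\xi_Ne_1)$ and $\varepsilon_N=|\bar\xi_N|$. This proves (a).

In (b), the data consist of $a_2,\dots,a_p$, the statistic $V=a_1-\bar\xi_N$, and the residuals $\xi_l-\bar\xi_N$. The data other than $V$ are independent of $(a_1,V)$, so we condition on them. For fixed $V$, consider the values of $a_1$ for which the event in (b) occurs. By (9) and the triangle inequality, any two differ either by more than $t_0$ or by at most $(2\theta/c)^mN^{-1/2}$. They thus form a set of measure $O(\theta^mN^{-1/2})$.

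The joint density of $(a_1,V)$ is $2\varphi_N(v-a_1)$, where $\varphi_N$ is the centered normal density with variance $1/N$. Since $\int\sup_{a_1\in[1/4,3/4]}\varphi_N(v-a_1)\,dv\le1+\sqrt N$, integration gives (b). □

## 4 FAILURE OF TWO-SIDED CONVERGENCE

We now show that the order of smoothness in Theorem 6 must grow like $n/2$. The examples satisfy the hypotheses of Kim and Ryu's theorem. They use three known ideas: the singular map of Kaufman (1979), the thin bumps of convex integration (Müller and Šverák 2003), and randomized truncation of a series (Rhee and Glynn 2015).

**Theorem 8** Let $s\ge1$, and suppose that either

(i) $s<\min\{\ell,2+r/\ell\}$ for some integers $\ell\ge2$ and $0\le r\le q-1$ with $\ell+r\le p$, or

(ii) $s<n/2-1$.

Then there is a problem on $X=[-4,4]^p$ with $C^\infty$ sample functions that are uniformly bounded in $C^s$, with $f_i\in C^s$, and with $\varepsilon_N=O_P(N^{-1/2})$, such that, for a set of tilts of positive measure,

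(a) $S^*(a)$ meets $[-1,1]^p$, and

(b) $\limsup_NP\big(S_N(a)\text{ lies in the boundary of }X\big)\ge1/2$.

For these tilts, $\mathbb D(S^*(a),S_N(a))$ does not tend to zero in probability.

Condition (i) with $(\ell,r)=(2,0)$ covers every $s<2$. With $(\ell,r)=(3,1)$, it covers $s<7/3$ whenever $q\ge2$ and $p\ge4$.

*Proof.* **Step 1 (reduction).** We will construct smooth functions $\phi_j(u,y)$, $j\ge1$, with three properties.

(P1) $\sum_jj\|\phi_j\|_{C^s}<\infty$ on $[-5,5]^{\ell+r}$.

(P2) The image of $[-1,1]^{\ell+r}$ under $\nabla_u\sum_j\phi_j$ contains $[-1,1]^\ell$.

(P3) For every finitely supported sequence with $0\le c_j\le j$, the image of $\nabla_u\sum_jc_j\phi_j$ has measure at most $2^\ell/4$.

Given these, let $\xi$ be a positive integer with $P(\xi\ge j)=1/j$, and use $\phi(\cdot,\xi)=\sum_{j\le\xi}j\phi_j$ in (7). Its mean is $\sum_j\phi_j$. Every sample average has the form in (P3), with $E|c_j-1|\le\sqrt{j/N}$. Thus (P1) gives the claims about smoothness and $\varepsilon_N$. By (P2) and (8), (a) holds for every $a\in[-1,1]^p$.

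If $S_N(a)$ contains an interior point of $X$, then $a_u$ belongs to the image in (P3). Let $\pi_N(a)$ be the probability of the latter event. By Fubini's theorem, the average of $\pi_N$ over $[-1,1]^p$ is at most $1/4$. By Fatou's lemma, so is the average of $\liminf_N\pi_N$. Hence $\liminf_N\pi_N(a)\le1/2$ on at least half of the cube, which gives (b).

**Step 2 (cells and boxes under (i)).** Put $\theta=\max\{1/\ell,(\ell-1)/(\ell+r)\}$. Condition (i) is equivalent to

$$s\theta<1+\theta-1/\ell.\tag{10}$$

Let $i(j)\in\{1,\dots,\ell\}$ be congruent to $j$ modulo $\ell$. Starting from $[-1,1]^\ell$, form *cells* of generation $j$ by cutting each cell of generation $j-1$ into $2^j$ equal parts along every axis except $i(j)$. Each parent has $2^{j(\ell-1)}$ children. Their half-sides satisfy

$$h_{j,i}=2^{-(1-1/\ell)j^2/2+O(j)}.$$

Let $\eta_j=\eta j^{-\ell-2}$, where $\eta\in(0,1)$ will be chosen below. Put $\alpha_0=\delta_0=1$ and

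$$\alpha_j=\tfrac14\eta_j2^{-j(1+\theta-1/\ell)}\alpha_{j-1},\qquad\delta_j=\tfrac142^{-j\theta}\delta_{j-1}.$$

We associate with each cell a closed *box* in $\mathbb R^{\ell+r}$, starting from $[-1,1]^{\ell+r}$. In generation $j\ge1$, its half-sides are $\delta_j$ in the $y$-directions and

$$\rho_{j,i}=\frac{\alpha_j}{h_{j-1,i}}\quad(i\ne i(j)),\qquad\rho_{j,i(j)}=\frac{\alpha_j}{\eta_jh_{j-1,i(j)}}$$

in the $u$-directions. For $j\ge2$,

$$\frac{\rho_{j-1,i}}{\rho_{j,i}}\ge4\cdot2^{j(1+\theta-1/\ell)}\,\frac{h_{j-1,i}}{h_{j-2,i}}.$$

The last fraction is at least $2^{-j}$, and it equals one for $i=i(j-1)$. For $j=1$ the bound holds without that fraction. All ratios of parent to child half-sides are therefore at least four.

Along an axis with ratio $t\ge4$, there is room for $\lfloor t/2\rfloor\ge t/4$ doubled children. A parent box consequently has room for at least $2^{j(\ell+r)\theta}\ge2^{j(\ell-1)}$ of them. We can thus place the children's boxes so that their concentric doubles lie in the parent and have disjoint interiors.

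**Step 3 (the functions under (i)).** Fix a smooth cutoff equal to one near $[-1,1]^{\ell+r}$ and supported in $(-2,2)^{\ell+r}$. Let $\chi_Q$ be its rescaling to the box $Q$, and let $u_Q$ be the $u$-component of the center of $Q$. Let $v_Q$ be the center of the associated cell minus the center of its parent cell. Define

$$\phi_j=\sum_{Q\text{ of generation }j}v_Q^T(u-u_Q)\,\chi_Q.$$

We have $|v_{Q,i}|\le h_{j-1,i}$ and $v_{Q,i(j)}=0$. In coordinates normalized to $Q$, each term is therefore $\alpha_j$ times a function whose derivatives are bounded independently of $Q$, $j$ and $\eta$.

Now $\alpha_j=2^{-(1+\theta-1/\ell)j^2/2+o(j^2)}$, and all half-sides of the boxes are $2^{-\theta j^2/2+o(j^2)}$. Hence

$$\|\phi_j\|_{C^s}\le2^{-(1+\theta-1/\ell-s\theta)j^2/2+o(j^2)},$$

and (10) gives (P1).

On a box of generation $j$, $\nabla_u\sum_{k\le j}\phi_k$ equals the center of the associated cell. Given $a_u\in[-1,1]^\ell$, choose nested cells containing it. At the common point of their boxes, $\nabla_u\sum_k\phi_k=a_u$. This proves (P2).

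For (P3), fix a box of generation $j-1$ and remove its children. On what remains, $\nabla_u\phi_k$ is constant for $k<j$ and zero for $k>j$. Also $|\partial_{u_i}\phi_j|\le C\alpha_j/\rho_{j,i}$. The image of this set under $\nabla_u\sum_kc_k\phi_k$ thus has measure at most $(Cj)^\ell\eta_j$ times the volume of the associated cell. Summing over cells and generations gives at most $2^\ell C^\ell\eta\sum_jj^{-2}$.

Points outside the initial box, and points lying in boxes of every generation, contribute finitely many values, because $(c_j)$ has finite support. Taking $\eta$ small proves (P3).

**Step 4 (the functions under (ii)).** Take $\ell=2$ and $r=n-2$, so that $2s<r$. Choose an integer $\beta$ with $2^s\beta^{2s-r}<1$. Starting from $[-1,1]^2$, cut each cell into $\beta^{2r}$ equal squares. Starting from $[-1,1]^r$, cut each box in $y$-space into $\beta^{2r}$ equal cubes, and shrink each by one half about its center. Match child cells with child boxes, define $v_Q$ and $\chi_Q(y)$ as before, and put

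$$\phi_j(u,y)=\sum_{Q\text{ of generation }j}(v_Q^Tu)\,\chi_Q(y).$$

Here $\|v_Q\|=O(\beta^{-rj})$ and the boxes have half-side $(2\beta^2)^{-j}$. Thus $\|\phi_j\|_{C^s}=O((2^s\beta^{2s-r})^j)$, which gives (P1). The proof of (P2) is unchanged. Finally, the same decomposition into boxes shows that the image in (P3) lies in finitely many line segments, so it has measure zero. □

The Lipschitz assumption in Theorem 2 is also sharp on the Hölder scale when $p>q$. For $s<2$, take the functions from Step 3 with $(\ell,r)=(2,0)$. Use them in (7) with $q-1$ variables $y$ on which they do not depend. Then $S^*(a)\cap[-1,1]^p$ contains a cube of dimension $q-1$. For a set of tilts of positive measure, with probability at least $1/2$, this entire cube is at distance at least three from $S_N(a)$ for infinitely many $N$.

## 5 CONCLUSION

On compact convex semialgebraic sets, and for almost every tilt, SAA recovers the whole first-order Pareto set with about half the smoothness needed for a linear error bound. The threshold $1+m$ for the linear bound is exact, and the exponent $1/m$ is optimal for $1+n/2\le s<1+m$.

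For two variables and $q\ge2$, the classification is complete. With gradient errors of order $N^{-1/2}$ and a tilt drawn from a density, convergence can fail for $s<2$. Its worst-case order is $N^{-1/4}$ for $2\le s<3$, and the order is $N^{-1/2}$ for $s\ge3$.

We have not determined the exact threshold for convergence when $n\ge3$. It lies between $\max\{2,n/2-1\}$ and $n/2+1$. For two objectives and $p\ge4$, it lies between $7/3$ and $5/2$. Propositions 4 and 5 do not use the symmetry of Hessians, which may offer a way to narrow this gap. All results concern first-order solutions and make no claim about globally Pareto optimal sets.

## REFERENCES

Barbet, L., M. Dambrine, A. Daniilidis, and L. Rifford. 2016. "Sard theorems for Lipschitz functions and applications in optimization". *Israel Journal of Mathematics* 212:757–790.

Bates, S. M. 1993. "Toward a precise smoothness hypothesis in Sard's theorem". *Proceedings of the American Mathematical Society* 117:279–283.

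Bierstone, E., and P. D. Milman. 1988. "Semianalytic and subanalytic sets". *Publications Mathématiques de l'IHÉS* 67:5–42.

Bonnel, H., and J. Collonge. 2014. "Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem". *Journal of Optimization Theory and Applications* 162:405–427.

Drusvyatskiy, D., A. D. Ioffe, and A. S. Lewis. 2016. "Generic minimizing behavior in semialgebraic optimization". *SIAM Journal on Optimization* 26:513–534.

Federer, H. 1969. *Geometric Measure Theory*. New York: Springer.

Fliege, J., and H. Xu. 2011. "Stochastic multiobjective optimization: sample average approximation and applications". *Journal of Optimization Theory and Applications* 151:135–162.

Hamada, N., K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto. 2020. "Topology of Pareto sets of strongly convex problems". *SIAM Journal on Optimization* 30:2659–2686.

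Kaufman, R. 1979. "A singular map of a cube onto a square". *Journal of Differential Geometry* 14:593–594.

Kim, S., and J. Ryu. 2011. "The sample average approximation method for multi-objective stochastic optimization". In *Proceedings of the 2011 Winter Simulation Conference*.

Li, Y., L. Wang, and X. Chen. 2026. "An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization". arXiv:2609.02722.

Mei, S., Y. Bai, and A. Montanari. 2018. "The landscape of empirical risk for nonconvex losses". *Annals of Statistics* 46:2747–2774.

Moreira, C. G. T. de A. 2001. "Hausdorff measures and the Morse–Sard theorem". *Publicacions Matemàtiques* 45:149–162.

Müller, S., and V. Šverák. 2003. "Convex integration for Lipschitz mappings and counterexamples to regularity". *Annals of Mathematics* 157:715–742.

Rhee, C.-H., and P. W. Glynn. 2015. "Unbiased estimation with square root convergence for SDE models". *Operations Research* 63:1026–1043.

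Shapiro, A., D. Dentcheva, and A. Ruszczyński. 2009. *Lectures on Stochastic Programming: Modeling and Theory*. Philadelphia: SIAM.

Shapiro, A., and H. Xu. 2007. "Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions". *Journal of Mathematical Analysis and Applications* 325:1390–1399.

Smale, S. 1973. "Global analysis and economics I: Pareto optimum and a generalization of Morse theory". In *Dynamical Systems*, edited by M. M. Peixoto, 531–544. New York: Academic Press.

Spingarn, J. E., and R. T. Rockafellar. 1979. "The generic nature of optimality conditions in nonlinear programming". *Mathematics of Operations Research* 4:425–430.

Tian, L., and J. O. Royset. 2026. "Lipschitzian SLLNs for random functions". arXiv:2607.20411.

Whitney, H. 1935. "A function not constant on a connected set of critical points". *Duke Mathematical Journal* 1:514–517.
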